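\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\operatorname{Rad}}

\title{Depth Isolates the 1-Norm of Reproducing Kernel Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain Reproducing Kernel Banach Spaces (cRKBS) describe deep networks by a kernel and a 1-norm. The kernel does not determine the norm, and it has been suggested that a $p$-norm can be used instead. We determine exactly when this is possible for ReLU networks on $[0,1]^d$, allowing arbitrary features. For $d\ge3$ and one hidden layer, the admissible exponents $1<p<\infty$ are $p<(d-1)/(d-2)$ and $p>d-1$. With two or more hidden layers, the first interval disappears. On a grid of $N$ points, every $p\in(1,2]$ then has the same distortion $N^{(d-3)/(2d)}$, up to logarithms. For $d\ge4$, shallow networks fit into a $p$-norm space with Rademacher complexity $O(N^{-1/2})$, whereas every such space containing a deep cRKBS has complexity at least of order $N^{-3/(2d)}$ on grids. This exponent is sharp.
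\\ \\
\textbf{keywords: }Neural networks, Reproducing Kernel Banach Spaces, Factorisation through $L^p$, Depth separation
\end{abstract}

\section{Introduction}
A reproducing kernel determines its Hilbert space, but it does not determine a Banach space. Heeringa, Spek and Brune \cite{HSB} attach a kernel $\varphi^L$ to networks with $L$ hidden layers and equip the resulting chain Reproducing Kernel Banach Space (cRKBS) with a 1-norm. They also prove, using a supremum norm, that every bounded kernel reproduces some pair of Banach spaces. They remark that a $p$-type norm on one space and the conjugate norm on the other could be used instead \cite[Theorem 6 and the paragraph after it]{HSB}.

For networks, such a choice would be a real improvement. If the coefficients of a feature model are measured in $L^p$ with $1<p<\infty$, then the minimal norm interpolant of $N$ data points is unique and is determined by a differentiable convex problem in $N$ variables. The 1-norm leads instead to a non-convex search for hidden weights. For $p\le2$ and bounded features, one also keeps the Rademacher rate $N^{-1/2}$. We therefore ask whether the 1-norm can be relaxed, even slightly, given complete freedom to choose new features.

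The answer depends on the depth, as Table~\ref{tab:main} shows. Shallow networks admit an interval of exponents next to $p=1$. A second hidden layer removes this whole interval, and further layers remove nothing more.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & one hidden layer & two or more hidden layers\\ \hline
$d=2$ & $[1,\infty]$ & $[1,\infty]$\\
$d\ge3$ & $[1,\frac{d-1}{d-2})\cup(d-1,\infty]$ & $\{1\}\cup(d-1,\infty]$
\end{tabular}
\caption{The exponents $p$ for which the ReLU kernel on $[0,1]^d$ reproduces a pair with a $p$-norm. The values $p=1$ and $p=\infty$ correspond to the two constructions in \cite{HSB}.}
\label{tab:main}
\end{table}

\subsection{Related work}
Uniformly convex RKBSs and their representer theorems go back to \cite{ZXZ}, and RKBSs with a $p$-norm on the feature coefficients are developed in \cite{XY}. We review their relation to networks, first for one hidden layer and then for several.

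\subsubsection{Shallow neural networks}
Most work concerns $p$-norm spaces \emph{inside} the Barron space. They arise by requiring the output weights to have an $L^p$ density with respect to a fixed distribution of neurons \cite{CMM,CLW,SHSB}. Their relation to Sobolev spaces is studied in \cite{HT}. Individual neurons need not belong to such a space.

Our question concerns spaces that \emph{contain} all neurons. Sch\"olpple and Steinwart \cite{SS} characterise inclusion in a reproducing kernel Hilbert space by factorisation. They derive obstructions for classical smoothness spaces from type and cotype, and give sufficient conditions for integral RKBSs. Lu, Lin and Du \cite{LLD} give metric entropy conditions for embedding into an $L^p$-type RKBS. They also state a Hilbert embedding for Barron spaces. For ReLU and pointwise inclusion, Theorem~\ref{thm:shallow} confines this to $d\le2$. Sharp embeddings between shallow variation spaces and Besov spaces are proved in \cite{LW}. Results within a given smoothness scale do not exclude other choices of features.

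\subsubsection{Deep neural networks}
For ReLU, the cRKBSs are the neural tree spaces of E and Wojtowytsch \cite{EW}, whose unit balls have Rademacher complexity $O(N^{-1/2})$. Recent treatments of deep function spaces include \cite{NN,OP}. Depth separations in norm, such as \cite{Park}, exhibit functions that are cheap at one depth and expensive at another. The separation here rules out every $p$-norm space with $1<p<2$ at once. We know of no earlier result that determines the admissible exponents or shows that they depend on depth.

We prove lower bounds by testing the kernel against an operator that is bounded on the conjugate Lebesgue space. This is the easy half of Kwapie\'n's duality for factorisation through $L^p$ \cite{Kwa}. For shallow networks the operator is a filtered Radon transform, whose estimates are classical \cite{Str}. For deep networks we average over random graphs, in the spirit of Davie's estimate for averages along Brownian paths \cite{Dav}.

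\subsection{Our contribution}
The following theorem summarises Theorems~\ref{thm:class}, \ref{thm:grid} and \ref{thm:rad}. The terms are defined in Section~\ref{sec:pairs}.

\begin{theorem}
Let $d\ge3$, $L\ge2$ and $1<p<\infty$. The ReLU kernel $\varphi^L$ reproduces an $L^p$-pair if and only if $p>d-1$, whereas $\varphi^1$ also does so for $p<(d-1)/(d-2)$. On a dyadic grid of $N$ points, the distortion of $\varphi^L$ is $N^{(d-3)/(2d)}$ up to logarithms for every $p\le2$. For $d\ge4$, every $L^p$-RKBS containing the cRKBS of depth $L$ has Rademacher complexity at least $cN^{-3/(2d)}$ on these grids, and this exponent is optimal.
\end{theorem}

The main new ingredient is a random sum of ridge functions in finitely many directions. It is a shallow network of small norm, yet any few distant pieces of its graph can be tilted independently. Applying one more ReLU produces a crease along this graph. We show that no $p$-norm with $1<p<2$ accommodates all these creases. The dimension $d=3$ is critical, and there the proof depends on the exact power of a logarithm.

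\section{Reproducing Kernel Banach Spaces with a $p$-Norm}\label{sec:pairs}
In this section, we recall the kernel chains and say what we mean by a $p$-norm. We then reduce our question to a factorisation problem.

Throughout, $d\ge2$, $n:=d-1$, $1<p<\infty$ and $1/p+1/q=1$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and $p$.

\subsection{RKBS pairs and neural chains}
An RKBS is a Banach space of real functions with bounded point evaluations. An \emph{RKBS pair with kernel} $K:X\times\Omega\to\R$ consists of an RKBS $\B$ on $X$, an RKBS $\B^\diamond$ on $\Omega$, and a non-degenerate bilinear form with $|\langle g,f\rangle|\le\|g\|_{\B^\diamond}\|f\|_\B$. One requires $K(\cdot,w)\in\B$, $K(x,\cdot)\in\B^\diamond$ and
\begin{equation}
f(x)=\langle K(x,\cdot),f\rangle,\qquad g(w)=\langle g,K(\cdot,w)\rangle .
\end{equation}
We call the functions $K(\cdot,w)$ the \emph{sections} of $K$.

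Let $X=[0,1]^d$ and $\sigma(t)=\max(t,0)$. Let $U^0$ consist of the functions $v\cdot x+b$ with $|v|_1+|b|\le1$. Recursively, let $U^L$ be the closed convex hull in $C(X)$ of $\{\pm\sigma(f):f\in U^{L-1}\}$. The neural cRKBS $\B^L$ is the Banach space with unit ball $U^L$, and its kernel is
\begin{equation}
\varphi^L(x,f)=\sigma(f(x)),\qquad x\in X,\ f\in U^{L-1}.
\end{equation}
This is the unit ball form of the ReLU chain in \cite[Section 3.3]{HSB}. The form with biases and weighting functions only multiplies the sections by positive numbers, which does not affect the existence of a pair. Since $\sigma\circ\sigma=\sigma$, every section of $\varphi^L$ is a section of $\varphi^{L+1}$. Since $f=\sigma(f)-\sigma(-f)$, we have $U^0\subseteq2U^1$.

The term $p$-type norm is not defined in \cite{HSB}. We use a broad definition, which strengthens the negative results.

\begin{definition}
An $L^p$-RKBS is an RKBS that is isomorphic to a quotient of a closed subspace of $L^p(\nu)$ for some measure $\nu$. An $L^p$-pair is an RKBS pair in which $\B$ is an $L^p$-RKBS and $\B^\diamond$ is an $L^q$-RKBS.
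\end{definition}

This covers $p$-norms of coefficients with respect to any features. It also covers $p$-norms of values, derivatives or differences, and hence the Sobolev spaces $W^{s,p}$ with $s>d/p$.

\subsection{Factorising a kernel}
\begin{definition}
An $L^p$-factorisation of $K$ consists of maps $\psi:X\to L^q(\nu)$ and $a:\Omega\to L^p(\nu)$ such that
\begin{equation}
K(x,w)=\langle\psi(x),a(w)\rangle:=\int\psi(x)a(w)\,d\nu\qquad\text{for all }x,w.
\end{equation}
The maps need not be bounded or measurable. The distortion $\gamma_p(K)\in[0,\infty]$ is the infimum of $\sup_x\|\psi(x)\|_q\,\sup_w\|a(w)\|_p$ over all $L^p$-factorisations.
\end{definition}

The next lemma is the usual feature space construction. For the Hilbert case, compare \cite[Theorem 6]{SS}.

\begin{lemma}\label{lem:equiv}
The following are equivalent: $K$ is the kernel of an $L^p$-pair; some $L^p$-RKBS contains all sections of $K$; $K$ has an $L^p$-factorisation. Moreover, if $\gamma_p(\varphi^L)<\infty$, then $\B^L$ is contained in an $L^p$-RKBS of the form $\{\langle\psi(\cdot),a\rangle:a\in L^p(\nu)\}$ with $\psi$ bounded.
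\end{lemma}
\begin{proof}
The first statement implies the second. For the next implication, let $T$ be a bounded surjection from a closed subspace $Z\subseteq L^p(\nu)$ onto the RKBS. Choose $a(w)\in Z$ with $Ta(w)=K(\cdot,w)$, and let $\psi(x)$ be a Hahn--Banach extension of $a\mapsto(Ta)(x)$.

Given a factorisation, let $Z$ and $Z^\diamond$ be the closed spans of $a(\Omega)$ and $\psi(X)$. Equip
\[
\B=\{\langle\psi(\cdot),z\rangle:z\in Z\},\qquad \B^\diamond=\{\langle u,a(\cdot)\rangle:u\in Z^\diamond\}
\]
with the quotient norms. An element of $Z$ gives the zero function exactly when it annihilates $Z^\diamond$, and vice versa. Hence $\langle u,z\rangle$ descends to a bounded non-degenerate pairing, which has kernel $K$.

Finally, the set $\{\langle\psi(\cdot),a\rangle:\|a\|_p\le M\}$ is convex and symmetric. By weak compactness it is closed under pointwise limits. If it contains the sections of $\varphi^L$, it therefore contains $U^L$.
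\end{proof}

To integrate the features, we need some regularity. It comes for free on a smaller cube.

\begin{lemma}\label{lem:reg}
Let $(\psi,a)$ be an $L^p$-factorisation of a kernel $K$ with continuous sections on $X$. There are an open cube $O\subseteq X$ and $\Psi\in L^q(O;L^q(\nu))$ such that, for every $w$, we have $K(\cdot,w)=\langle\Psi(\cdot),a(w)\rangle$ almost everywhere on $O$.
\end{lemma}
\begin{proof}
By Baire's theorem, one of the sets $\{x:\|\psi(x)\|_q\le M\}$, $M\in\mathbb N$, is dense in an open cube $O$. Divide $O$ into $m^d$ equal cubes and pick a point of this set in each. The values of $\psi$ at these points define a step function $\Psi_m$ bounded by $M$. For every $w$, the functions $\langle\Psi_m,a(w)\rangle$ converge uniformly to $K(\cdot,w)$. Let $\Psi$ be a weak limit point of $(\Psi_m)$ in the reflexive space $L^q(O;L^q(\nu))$.
\end{proof}

Our test operators have the form $(Tu)(\omega)=\int u\,k_\omega\,dx$, where $k_\omega$ is bounded and compactly supported. The same formula applies to $L^q(\nu)$-valued functions. Linearity and Fubini's theorem give
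\begin{equation}\label{eq:tensor}
T\langle\Psi,a\rangle=\langle T\Psi,a\rangle,\qquad \|T\Psi\|_{L^q(L^q(\nu))}\le\|T\|_{L^q\to L^q}\|\Psi\|_{L^q(L^q(\nu))}.
\end{equation}
Functions are extended by zero where necessary.

\section{Admissible $p$-Norms for Neural cRKBS}
In this section, we prove the classification in Table~\ref{tab:main}. We first construct the factorisations that exist. We then give an obstruction that applies at every depth, followed by the one that needs two hidden layers.

\subsection{Constructing a $p$-norm}
The construction is a discrete form of a classical Besov embedding. Let $X_j=X\cap2^{-j}\Z^d$ for $j\ge0$, and let $X_{-1}=\emptyset$. For $z\in X_j$, let $\Lambda_{j,z}$ be the multilinear hat function of the grid $X_j$ at $z$. These functions are non-negative and sum to one for each $j$.

Let $\C$ be the set of functions $f=f_+-f_-$ on $X$ with $|f|\le1$, where $f_\pm$ are convex and 1-Lipschitz for the maximum norm.

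\begin{lemma}\label{lem:hat}
We have $U^L\subseteq\C$ for all $L$. Every $f\in\C$ has a uniformly convergent expansion
\begin{equation}\label{eq:hat}
f=\sum_{j\ge0}\ \sum_{z\in X_j\setminus X_{j-1}}c_{j,z}\Lambda_{j,z},\qquad \|(c_{j,z})_z\|_{\ell^s}\le C\,2^{j(n/s-1)}\quad(1\le s\le\infty).
\end{equation}
The terms with $j>m$ vanish on $X_m$.
\end{lemma}
\begin{proof}
The set $\C$ contains $U^0$ and is convex and symmetric. It is closed by the Arzel\`a--Ascoli theorem. It is stable under $\sigma$ because $\sigma(f_+-f_-)=\max(f_+,f_-)-f_-$. Hence $U^L\subseteq\C$.

Let $I_jf$ be the multilinear interpolant on $X_j$, with $I_{-1}f=0$. The series is $\sum_j(I_jf-I_{j-1}f)$, so $c_{j,z}=f(z)-I_{j-1}f(z)$. The estimate for $j=0$ follows from $|f|\le1$.

Let $j\ge1$ and $h=2^{-j}$. Then $I_{j-1}f(z)$ is the average of $f$ over the shifts of $z$ by $\pm h$ in those coordinates that are odd multiples of $h$. Averaging one coordinate at a time bounds $|c_{j,z}|$ by a sum of at most $C$ terms
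\[
|f(z'+he_i)-2f(z')+f(z'-he_i)|,\qquad z'\in X_j,\quad |z'-z|_\infty\le h.
\]
For $f_\pm$ these second differences are non-negative, and their sum along a grid line telescopes to at most $2h$. There are at most $Ch^{-n}$ grid lines. Thus the coefficients have $\ell^\infty$ norm at most $Ch$ and $\ell^1$ norm at most $Ch^{1-n}$. H\"older's inequality gives \eqref{eq:hat}. The last claim holds because $\Lambda_{j,z}$ vanishes on $X_j\setminus\{z\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $p>d-1$, then $\sup_L\gamma_p(\varphi^L)<\infty$. If $q>d-1$, then $\gamma_p(\varphi^1)<\infty$.
\end{theorem}
\begin{proof}
Let $0<\delta<1-n/p$. For a section $f$ with expansion \eqref{eq:hat}, put
\begin{equation}\label{eq:features}
a(f)=(2^{j\delta}c_{j,z})_{j,z},\qquad \psi(x)=(2^{-j\delta}\Lambda_{j,z}(x))_{j,z}.
\end{equation}
These are uniformly bounded in $\ell^p$ and $\ell^q$, and $\langle\psi(x),a(f)\rangle=f(x)$.

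For $L=1$ we exchange data and weights. Every section is $\lambda\sigma(v\cdot x+b)$, with $0\le\lambda\le1$ and $w=(v,b)$ on a face of $[-1,1]^{d+1}$. Identify each of the $2d+2$ faces with $[0,1]^d$. For every $x$, the function $w\mapsto\sigma(v\cdot x+b)$ then lies in a fixed multiple of $\C$. Apply \eqref{eq:features} to it with $q$ in place of $p$. Let $\psi(x)$ collect its weighted coefficients on all faces, and let $a$ be $\lambda$ times the weighted hat values at $w$ on one face containing $w$.
\end{proof}

\subsection{The obstruction for shallow networks}\label{sec:shallow}
Write $x=(y,t)\in\R^n\times\R$. We use one filter in the variable $t$ for both obstructions. Fix $F\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:F}
F(s)=(-1)^i\ \text{ if }|s-(n-2i)|\le\tfrac12,\qquad \int s^iF(s)\,ds=0,\qquad i=0,\dots,n.
\end{equation}
The moment conditions can be met by adding a smooth function supported in $[n+1,n+2]$. For $\delta>0$, define
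\[
(P_\delta u)(y,t)=\int u(y,t+\delta s)F''(s)\,ds .
\]
Integrating by parts twice shows that this filter detects the crease of a ReLU:
\begin{equation}\label{eq:crease}
u(y,t)=\sigma(t-g(y))\quad\Longrightarrow\quad(P_\delta u)(y,t)=\delta\,F\Big(\frac{g(y)-t}{\delta}\Big).
\end{equation}

Let $\hat u(y,\tau)=\int u(y,t)e^{-2\pi it\tau}dt$ and $\mu(\tau)=|\widehat{F''}(\tau)|^2/|\tau|^n$. By \eqref{eq:F} and the smoothness of $F$,
\begin{equation}\label{eq:mu}
\mu(\tau)\le C\min(|\tau|,|\tau|^{-1}).
\end{equation}
The following is the Plancherel identity for the Radon transform.

\begin{lemma}\label{lem:radon}
Let $Y\subseteq\R^n$ be a cube, $\rho:Y\to\R$ measurable and $u\in L^2(\R^d)$. Then
\[
\int_{\R^n}\int_\R\Big|\int_Y(P_\delta u)\big(y,b+v\cdot y+\rho(y)\big)dy\Big|^2db\,dv=\delta^n\int_Y\int_\R\mu(\delta\tau)|\hat u(y,\tau)|^2d\tau\,dy .
\]
\end{lemma}
\begin{proof}
The Fourier transform in $b$ of the innermost integral on the left is
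\[
\widehat{F''}(-\delta\tau)\int_Y\hat u(y,\tau)e^{2\pi i\tau\rho(y)}e^{2\pi i\tau v\cdot y}dy .
\]
Apply Plancherel's theorem in $b$ and then in $\tau v$. The substitution contributes the factor $|\tau|^{-n}$.
\end{proof}

Given an open cube $O\subseteq X$, choose a cube $Y\subseteq\R^n$ and a small ball $W$ of parameters $w=(v,b)\in\R^n\times\R$. Choose them so that the graphs of $b+v\cdot y$ over $Y$ lie in a compact subset of $O$. Put
\[
f_w(y,t)=\sigma(t-b-v\cdot y),\qquad (T_\delta u)(w)=\frac1\delta\int_Y(P_\delta u)(y,b+v\cdot y-n\delta)\,dy .
\]
For small $\delta$, this only involves values of $u$ in $O$. By \eqref{eq:crease} and $F(n)=1$,
\begin{equation}\label{eq:Tpair}
(T_\delta f_w)(w)=|Y|\qquad\text{for all }w\in W.
\end{equation}
As an operator from $L^s(\R^d)$ to $L^s(W)$, $T_\delta$ has norm at most $C/\delta$ for $s=1$ and $s=\infty$. By Lemma~\ref{lem:radon}, its norm for $s=2$ is at most $C\delta^{n/2-1}$. Here $C$ also depends on $Y$ and $W$. The Riesz--Thorin theorem gives
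\begin{equation}\label{eq:Tnorm}
\|T_\delta\|_{L^q\to L^q}\le C\,\delta^{\,n/\max(p,q)-1}.
\end{equation}

\begin{theorem}\label{thm:shallow}
If $\max(p,q)\le d-1$, then $\varphi^L$ has no $L^p$-factorisation for any $L\ge1$.
\end{theorem}
\begin{proof}
Suppose there is one, and take $O$ and $\Psi$ from Lemma~\ref{lem:reg}. Each $f_w$ is a multiple of a section, so $f_w=\langle\Psi,a_w\rangle$ almost everywhere on $O$ for some $a_w\in L^p(\nu)$.

By \eqref{eq:Tnorm}, the operators $T_\delta$ with $\delta\le1$ are uniformly bounded on $L^q$. If $u\in C_c^\infty$, then $P_\delta u=O(\delta^2)$ uniformly, so $T_\delta u\to0$. Finite sums of functions $u(x)e$, with $u\in C_c^\infty(O)$ and $e\in L^q(\nu)$, are dense in $L^q(O;L^q(\nu))$. By \eqref{eq:tensor}, it follows that $T_\delta\Psi\to0$ in $L^q(W;L^q(\nu))$.

Hence $(T_\delta\Psi)(w)\to0$ along a sequence $\delta\to0$ for almost every $w$. But $\langle(T_\delta\Psi)(w),a_w\rangle=|Y|$ for all small $\delta$ by \eqref{eq:Tpair}, a contradiction.
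\end{proof}

\subsection{The obstruction for deep networks}
In this subsection $1<p<2$, so $q>2$. The bound \eqref{eq:Tnorm} deteriorates as $q$ grows. With a second layer the crease can be curved, and we use this to build a test operator whose $L^q$ norm is almost as small as its $L^2$ norm.

\textbf{The random graph.} Fix an integer $k$ with $2k>q$, and put
\[
\alpha=\frac12-\frac1{2k},\qquad D=(k-1)(n-1)+n .
\]
Choose unit vectors $\theta_1,\dots,\theta_D\in\R^n$ such that $\theta_i=e_i$ for $i\le n$ and any $n$ of them are linearly independent. There is $c_0\in(0,1]$ with
\begin{equation}\label{eq:general}
\max_{i\in I}|\theta_i\cdot z|\ge c_0|z|\qquad\text{for all }z\in\R^n\text{ and }I\subseteq\{1,\dots,D\}\text{ with }|I|=n.
\end{equation}
Let $\G$ be the Hilbert space $H^2(-n,n)^D$. To $\bg=(g_1,\dots,g_D)\in\G$ we associate the function
\[
g(y)=\sum_{i=1}^Dg_i(\theta_i\cdot y),\qquad y\in[0,1]^n .
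\]
It is a shallow network of norm at most $C\|\bg\|_\G$, by Taylor's formula
\begin{equation}\label{eq:taylor}
g_i(s)=g_i(-n)+g_i'(-n)(s+n)+\int_{-n}^n\sigma(s-r)g_i''(r)\,dr .
\end{equation}

Fix $J\ge1$. No constant below depends on $J$. Let $h_j=(2d)^{-j}$. Let $\zeta:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. For $1\le i\le D$, $0\le j\le J$ and $m\in\Z$, take independent random variables $\eps_{ijm}$, $\xi_{ijm}$ and $\xi'_{ijm}$. The first is a uniform sign. The other two are uniform on $[-\eta,\eta]$, where $\eta=1/(16nD(2n+1))$. We write $\omega$ for the outcome. With $s_{jm}=s/h_j-m-\frac12$, define
\begin{equation}\label{eq:field}
g_{ij}(s)=h_j^2\sum_{m\in\Z}\Big[\one_{i\le n}\,\eps_{ijm}\,\zeta(s_{jm})+\big(\xi_{ijm}+\xi'_{ijm}s_{jm}\big)\,\zeta\Big(\frac{s_{jm}}{4n}\Big)\Big],\qquad g_i=\sum_{j=0}^Jg_{ij}.
\end{equation}
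The functions $g_{ij}$ and their first two derivatives are bounded by $C$, centred, and independent over $j$. Therefore
\begin{equation}\label{eq:cost}
\E\|\bg\|_\G^2\le CJ .
\end{equation}

Let $G_j(y)=\sum_{l<j}\sum_ig_{il}(\theta_i\cdot y)$ be the part of $g$ coarser than level $j$, with $G_0=0$. Let $\Q_j$ be the partition of $[0,1]^n$ into cubes of side $h_j$. For $Q=\prod_i[m_ih_j,(m_i+1)h_j]\in\Q_j$, let $z_Q$ be its centre, let $Q^*$ be the concentric cube of half the side, and put $\eps_Q=\prod_{i\le n}\eps_{ijm_i}$.

By the choice of $\eta$, the terms with $\xi$ and $\xi'$ contribute at most $h_j^2/4$ to $|G_{j+1}-G_j|$. In particular $|G_{j+1}-G_j|\le dh_j^2$, so all levels finer than $j$ together contribute at most $dh_j^2/(4d^2-1)\le h_j^2/4$. Hence
\begin{equation}\label{eq:offset}
\Big|\frac{g(y)-G_j(y)}{h_j^2}-\sum_{i\le n}\eps_{ijm_i}\Big|\le\frac12\qquad\text{for }y\in Q^*.
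\end{equation}

\textbf{The test operator.} For $b\in\R$ and $Q\in\Q_j$ with $1\le j\le J$, define
\begin{equation}
(A_Qu)(b,\omega)=h_j^{-n}\int_{Q^*}(P_{h_j^2}u)\big(y,b+G_j(y)\big)\,dy,\qquad Su=\sum_{j=1}^J\sum_{Q\in\Q_j}\eps_QA_Qu .
\end{equation}
The value $(Su)(b,\omega)$ only involves $u$ on $[0,1]^n\times[b-C,b+C]$, and
\begin{equation}\label{eq:Sinfty}
|Su|\le Ch_J^{-n}\|u\|_\infty .
\end{equation}
Let $f_{b,\omega}(y,t)=\sigma(t-b-g(y))$. By \eqref{eq:F}, \eqref{eq:crease} and \eqref{eq:offset}, we have $(A_Qf_{b,\omega})(b,\omega)=2^{-n}h_j^2\eps_Q$. Thus, for every $b$ and $\omega$,
\begin{equation}\label{eq:Spair}
(Sf_{b,\omega})(b,\omega)=2^{-n}\sum_{j=1}^Jh_j^{2-n}.
\end{equation}
For $d=3$, this is of order $J$, while the graph costs $J^{1/2}$ by \eqref{eq:cost}. It is therefore essential that $\alpha<\frac12$ in the next lemma.

\begin{lemma}\label{lem:key}
The operator $S:L^q(\R^d)\to L^q(db\,d\omega)$ has norm at most $CJ^\alpha$.
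\end{lemma}
\begin{proof}
Write $A_Q$ for $A_Qu$, and put $V_j=\sum_{Q\in\Q_j}A_Q^2$ and $V=\sum_{j=1}^JV_j$.

\emph{Step 1: tilting one cube.} Let $R\in\Q_l$ with $0\le l\le J$, and let $I$ be a set of $n$ direction indices. For $i\in I$, put $m_i=\lfloor\theta_i\cdot z_R/h_l\rfloor$. We call the $2n$ variables $\xi_{ilm_i},\xi'_{ilm_i}$ the \emph{tilts of $(R,I)$}. Let $\E_{R,I}$ be the expectation over them, with $b$ and all other variables fixed. We claim that
\begin{equation}\label{eq:carleson}
\E_{R,I}\sum_{Q\subsetneq R}A_Q^2\le Ch_l^{-n-2}\int_\Gamma u^2,\qquad \Gamma=\{(y,t):y\in R,\ |t-b-G_l(y)|\le C_1h_l^2\},
\end{equation}
where $C_1$ is a sufficiently large constant.

For $j>l$ we have $|G_j-G_l|\le Ch_l^2$. So the $A_Q$ with $Q\subsetneq R$ are unchanged if $u$ is replaced by $u_\Gamma=u\one_\Gamma$. The set $\Gamma$ does not depend on the tilts.

For $y\in R$ and $i\in I$, we have $|\theta_i\cdot y/h_l-m_i-\frac12|\le\frac12(1+\sqrt n)\le n$. The cut-off multiplying the tilts in \eqref{eq:field} therefore equals one on $R$. Hence, for $j>l$ and $y\in R$,
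\[
G_j(y)=b'+v\cdot y+\rho_j(y),\qquad v=h_l\sum_{i\in I}\xi'_{ilm_i}\theta_i,\qquad b'=h_l^2\sum_{i\in I}\Big(\xi_{ilm_i}-\big(m_i+\tfrac12\big)\xi'_{ilm_i}\Big),
\]
where $\rho_j$ does not depend on the tilts. The $\theta_i$ with $i\in I$ form a basis, so $v$ has density at most $Ch_l^{-n}$. Given the $\xi'$, the variable $b'$ has density at most $Ch_l^{-2}$. Lemma~\ref{lem:radon} with $\delta=h_j^2$ now gives, for $Q\in\Q_j$ with $Q\subsetneq R$,
\[
\E_{R,I}A_Q^2\le Ch_l^{-n-2}\int_{Q^*}\int_\R\mu(h_j^2\tau)\,|\widehat{u_\Gamma}(y,\tau)|^2d\tau\,dy .
\]
Here the factor $h_j^{-2n}$ from the definition of $A_Q$ has cancelled $\delta^n$. By \eqref{eq:mu}, $\sum_j\mu(h_j^2\tau)\le C$. Summing over $Q$ and $j$ proves \eqref{eq:carleson}.

Taking $R=[0,1]^n$ in \eqref{eq:carleson} and integrating over $b$ gives
\begin{equation}\label{eq:V1}
\int\E V\,db\le C\|u\|_2^2 .
\end{equation}

\emph{Step 2: higher moments of $V$.} Suppose that $|u|\le1$, and fix $b$. Then $|A_Q|\le C$, and the right-hand side of \eqref{eq:carleson} is at most $C$. Fix cubes $Q_1,\dots,Q_r$ of any levels in $\{1,\dots,J\}$, where $1\le r\le k-1$, and put $\Pi=A_{Q_1}^2\cdots A_{Q_r}^2$. We claim that
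\begin{equation}\label{eq:step}
\E[\Pi V]\le CJ\,\E\Pi .
\end{equation}

Call $R\in\Q_l$ \emph{near} if $|z_R-z_{Q_e}|\le4nh_l/c_0$ for some $e\le r$, and \emph{far} otherwise. Each level has at most $C$ near cubes, and $[0,1]^n$ is near.

Let $R\in\Q_l$ be far, let $1\le i\le D$, and put $m_i=\lfloor\theta_i\cdot z_R/h_l\rfloor$. Suppose that $A_{Q_e}$ depends on $\xi_{ilm_i}$ or $\xi'_{ilm_i}$. Then $Q_e$ has level greater than $l$, and some $y\in Q_e$ satisfies $|\theta_i\cdot y/h_l-m_i-\frac12|<2n$. Since $|y-z_{Q_e}|\le nh_l$, this implies
\[
|\theta_i\cdot(z_R-z_{Q_e})|<4nh_l .
\]
As $R$ is far, \eqref{eq:general} shows that this holds for at most $n-1$ indices $i$ for each $e$. At least $D-(k-1)(n-1)=n$ indices remain. So there is a set $I$ such that $\Pi$ does not depend on the tilts of $(R,I)$. By \eqref{eq:carleson} and $|A_R|\le C$,
\[
\E\Big[\Pi\sum_{Q\subseteq R}A_Q^2\Big]=\E\Big[\Pi\;\E_{R,I}\sum_{Q\subseteq R}A_Q^2\Big]\le C\,\E\Pi .
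\]
Every cube is near or is contained in a far cube whose parent is near. There are at most $CJ$ near cubes, each contributing at most $C\,\E\Pi$. There are also at most $CJ$ children of near cubes. This proves \eqref{eq:step}.

Summing \eqref{eq:step} over $Q_1,\dots,Q_r$ gives $\E V^{r+1}\le CJ\,\E V^r$. Together with \eqref{eq:V1}, this yields
\begin{equation}\label{eq:Vk}
\int\E V^k\,db\le CJ^{k-1}\|u\|_2^2\qquad\text{if }|u|\le1 .
\end{equation}

\emph{Step 3: the signs.} Let $\F_j$ be generated by the variables of level at most $j$, and put $\Delta_j=\sum_{Q\in\Q_j}\eps_QA_Q$. The coefficients $A_Q$ in this sum are $\F_{j-1}$-measurable. The $\eps_Q$ are distinct products of $n$ independent signs of level $j$. Hence
\[
\E[\Delta_j\mid\F_{j-1}]=0,\qquad \E[\Delta_j^2\mid\F_{j-1}]=V_j .
\]
By \eqref{eq:V1}, it follows that $\|Su\|_2\le C\|u\|_2$.

Bonami's inequality \cite{Bon} states that $\|Z\|_{2k}\le(2k-1)^{n/2}\|Z\|_2$ for a polynomial $Z$ of degree $n$ in independent signs. It gives $\E\Delta_j^{2k}\le C\,\E V_j^k$. The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bur} states that martingale differences satisfy
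\[
\E\Big|\sum_j\Delta_j\Big|^{2k}\le C_k\,\E\Big(\sum_j\E[\Delta_j^2\mid\F_{j-1}]\Big)^k+C_k\sum_j\E\Delta_j^{2k}.
\]
Since $\sum_jV_j^k\le V^k$, we get $\E|Su|^{2k}\le C\,\E V^k$. By \eqref{eq:Vk}, every set $H$ of finite measure satisfies
\[
\|S\one_H\|_{2k}\le CJ^\alpha\|\one_H\|_{2k}.
\]

Finally we use the Stein--Weiss theorem \cite{SW}: if a linear operator satisfies $\|S\one_H\|_s\le B\|\one_H\|_s$ for all such $H$ and for $s\in\{2,2k\}$, then its norm on $L^q$ is at most $C_{q,k}B$ for $2<q<2k$. Taking $B=CJ^\alpha$ completes the proof.
\end{proof}

We now turn this estimate into a lower bound for factorisations. We allow a small error, which will be needed for finite data.

\begin{lemma}\label{lem:test}
For every $r_0>0$ there is $c=c(d,p,r_0)>0$ with the following property. Let $Z=[0,1]^n\times[-1,1]$ and $\Phi\in L^q(Z;L^q(\nu))$. Suppose that for every $\bg$ with $\|\bg\|_\G\le r_0$ there is $a$ with $\|a\|_p\le M$ and
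\[
|\sigma(t-g(y))-\langle\Phi(y,t),a\rangle|\le\epsilon\qquad\text{almost everywhere on }Z.
\]
Then, for every $J\ge1$ with $\epsilon\le ch_J^2/\sqrt J$,
\begin{equation}\label{eq:test}
M\|\Phi\|\ge c\,J^{-1/2-\alpha}\sum_{j=1}^Jh_j^{2-n}.
\end{equation}
\end{lemma}
\begin{proof}
Take the random $\bg$ from \eqref{eq:field}. By \eqref{eq:cost}, there is an event $\mathcal E$ of probability at least $\frac12$ on which $\|\bg\|_\G\le C\sqrt J$. Put $\lambda=C_2\sqrt J$. If $C_2=C_2(d,p,r_0)$ is large, two things hold for all $\omega\in\mathcal E$ and $|b|\le\sqrt J$. First, $(b+g)/\lambda$ is associated with an element of $\G$ of norm at most $r_0$. Second, $(Su)(b,\omega)$ only involves $u$ on $[0,1]^n\times[-\lambda,\lambda]$.

Let $\Phi_\lambda(y,t)=\lambda\Phi(y,t/\lambda)$, which has norm $\lambda^{1+1/q}\|\Phi\|$. By the homogeneity of $\sigma$, for each such $(b,\omega)$ there is $a$ with $\|a\|_p\le M$ and $|f_{b,\omega}-\langle\Phi_\lambda,a\rangle|\le\lambda\epsilon$ almost everywhere on $[0,1]^n\times[-\lambda,\lambda]$. By \eqref{eq:Sinfty} and \eqref{eq:Spair},
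\[
2^{-n}\sum_{j=1}^Jh_j^{2-n}\le M\|(S\Phi_\lambda)(b,\omega)\|_q+Ch_J^{-n}\lambda\epsilon .
\]
If $c$ is small, the last term is at most half of the left-hand side. Take the $L^q$ norm over $[-\sqrt J,\sqrt J]\times\mathcal E$, which has measure at least $\sqrt J$. By \eqref{eq:tensor} and Lemma~\ref{lem:key},
\[
J^{1/(2q)}\sum_{j=1}^Jh_j^{2-n}\le CMJ^\alpha\lambda^{1+1/q}\|\Phi\| .
\]
Substituting $\lambda=C_2\sqrt J$ gives \eqref{eq:test}.
\end{proof}

\begin{theorem}\label{thm:deep}
If $d\ge3$, $L\ge2$ and $1<p<2$, then $\varphi^L$ has no $L^p$-factorisation.
\end{theorem}
\begin{proof}
Suppose there is one, and take $O$ and $\Psi$ from Lemma~\ref{lem:reg}. Translate and dilate the coordinates so that $O$ contains $Z'=[0,1]^n\times[-2,2]$. By \eqref{eq:taylor}, for every $\bg\in\G$ the function $t-g(y)$ agrees on $Z'$ with an element of $\B^1$. So $\sigma(t-g(y))$ agrees there with a multiple of a section of $\varphi^2$, and hence of $\varphi^L$. Therefore $\G$ is the union over $M\in\mathbb N$ of the sets
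\[
\G_M=\big\{\bg:\ \sigma(t-g(y))=\langle\Psi(y,t),a\rangle\text{ a.e.\ on }Z'\text{ for some }a\text{ with }\|a\|_p\le M\big\}.
\]
These sets are closed, because convergence in $\G$ implies uniform convergence of $g$ and balls in $L^p(\nu)$ are weakly compact. Apply Baire's theorem in the open set $\{\bg:\|g\|_\infty<1\}$. Some $\G_M$ contains a closed ball of radius $r_0>0$ around a point $\bg^0$ with $\|g^0\|_\infty<1$.

The function $\Phi(y,t)=\Psi(y,t+g^0(y))$ then satisfies the hypothesis of Lemma~\ref{lem:test} with $\epsilon=0$. Since $n\ge2$, we obtain $M\|\Phi\|\ge cJ^{1/2-\alpha}=cJ^{1/(2k)}$ for every $J$. This is impossible.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Let $d\ge2$, $L\ge1$ and $1<p<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi^L$ is the kernel of an $L^p$-pair.
\item[(ii)] $\B^L$ is contained in an $L^p$-RKBS.
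\item[(iii)] $\gamma_p(\varphi^L)<\infty$.
\item[(iv)] $p>d-1$, or $L=1$ and $q>d-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives (iv)$\Rightarrow$(iii), and Lemma~\ref{lem:equiv} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Suppose that (i) holds and $p\le d-1$, so that $d\ge3$. Lemma~\ref{lem:equiv} and Theorem~\ref{thm:shallow} give $q>d-1\ge p$. Hence $p<2$, and Theorem~\ref{thm:deep} forces $L=1$.
\end{proof}

\subsection{Relation to other spaces}
The proofs of Theorems~\ref{thm:shallow} and \ref{thm:deep} use only the functions $\sigma(f)$ with $f\in\B^1$. They therefore exclude $1<p\le d-1$ for any model of deep networks that contains these functions. This includes compositions of Barron functions through a bottleneck of width one.

The obstruction to (ii) also holds for a Lipschitz activation $\tilde\sigma$ with $\sup|\tilde\sigma-\sigma|<\infty$, such as SoftPlus, GELU or SiLU, when the chain is formed with the weighting function $(1+\|f\|+|b|)^{-1}$. Indeed, $\tilde\sigma(\lambda f)/(1+\lambda)\to\sigma(f)$ uniformly as $\lambda\to\infty$. By induction, $U^L$ lies in the uniform closure of a ball of that chain. If an $L^p$-RKBS contains the chain, the inclusion is bounded by the closed graph theorem. Its closed balls are closed under pointwise limits by reflexivity, so it contains $\B^L$ as well.

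\section{Finite Data: the price of a $p$-norm}
On a finite set every kernel has an $L^p$-factorisation, and the question becomes quantitative. In this section, we determine the distortion and the Rademacher complexity on the grid $X_m$, which has $N=(2^m+1)^d$ points. We assume throughout that $m$ is large.

Let $\pi:X\to X_m$ be a measurable nearest point map. Fix $Y$ and $W$ as in Section~\ref{sec:shallow} for $O=(0,1)^d$. The functions $f_w$ are uniformly Lipschitz and $\|T_\delta\|_{L^\infty\to L^\infty}\le C/\delta$. So \eqref{eq:Tpair} gives, for $\delta=C_32^{-m}$ with a large constant $C_3$,
\begin{equation}\label{eq:Tgrid}
\big(T_\delta(f_w\circ\pi)\big)(w)\ge|Y|/2\qquad\text{for all }w\in W.
\end{equation}

\begin{theorem}\label{thm:grid}
Let $d\ge3$ and $L\ge2$, and let $\varphi^L_m$ be the restriction of $\varphi^L$ to $X_m\times U^{L-1}$. Then
\begin{equation}
c\,\frac{N^\kappa}{(\log N)^C}\le\gamma_p(\varphi^L_m)\le C\,N^\kappa\log N,\qquad \kappa=\frac1d\max\Big(\frac{d-1}{\max(p,2)}-1,\,0\Big).
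\end{equation}
In particular, $\kappa=(d-3)/(2d)$ for all $1<p\le2$.
\end{theorem}
\begin{proof}
For the upper bound with $p\ge2$, use \eqref{eq:features} without the weights $2^{\pm j\delta}$ and with $j\le m$ only. This gives $\|\psi(x)\|_q\le(m+1)^{1/q}$ and $\|a(f)\|_p\le C(m+1)^{1/p}N^\kappa$. For $p<2$, take the factorisation for $p=2$ and map each vector $(u_i)$ to $\sum_iu_iZ_i$, where the $Z_i$ are independent standard Gaussians. This preserves inner products, and the $L^p$ and $L^q$ norms of the image are fixed multiples of the Euclidean norm.

For the lower bound, take a factorisation with $\|\psi\|_q\le1$ and $\|a\|_p\le M$, and put $\Phi=\psi\circ\pi$. The constant function $1$ is a section, so $M\ge1$.

Let $p\ge2$. The $f_w$ are bounded multiples of sections, so \eqref{eq:Tgrid} gives $M\|(T_\delta\Phi)(w)\|_q\ge c$ on $W$. By \eqref{eq:tensor} and \eqref{eq:Tnorm}, $M\ge c\delta^{1-n/p}$. Together with $M\ge1$, this gives $M\ge cN^\kappa$.

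Let $p<2$, and use the coordinate $t=2x_d-1\in[-1,1]$. For $\|\bg\|_\G\le1$, the function $\sigma(t-g(y))$ is a bounded multiple of a section and is $C$-Lipschitz. So Lemma~\ref{lem:test} applies with $r_0=1$, with $CM$ in place of $M$, and with $\epsilon=C2^{-m}$. The largest admissible $J$ satisfies $J\le Cm$ and $h_J^2\le C2^{-m}\sqrt m$. Hence $M\ge cm^{-C}2^{m(n-2)/2}$, which is the claim.
\end{proof}

For $L=1$ and $q>d-1$, the same distortion is bounded independently of $N$ by Theorem~\ref{thm:upper}. The gap between shallow and deep networks is thus polynomial in $N$ as soon as $d\ge4$.

We turn to generalisation. For an RKBS $E$ with evaluation functionals $K_x$, the empirical Rademacher complexity of its unit ball on $x_1,\dots,x_N$ is
\[
\Rad_{\{x_i\}}(E)=\frac1N\,\E\Big\|\sum_{i=1}^N\eps_iK_{x_i}\Big\|_{E^*},
\]
where the $\eps_i$ are independent uniform signs. A Banach space has \emph{type 2} if $\E\|\sum\eps_iu_i\|\le C(\sum\|u_i\|^2)^{1/2}$ for all finite families, and \emph{cotype 2} if the reverse inequality holds with some constant. We use the following facts \cite[Chapters 11 and 12]{DJT}. For $2\le s<\infty$, the space $L^s$ and the quotients of its subspaces have type 2. The dual of a space of type 2 has cotype 2. In a space of cotype 2, Gaussian averages are at most a constant times the corresponding Rademacher averages.

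\begin{theorem}\label{thm:rad}
Let $d\ge4$.
\begin{enumerate}
\item[(i)] If $1<p<(d-1)/(d-2)$, some $L^p$-RKBS $E\supseteq\B^1$ has $\Rad(E)\le CN^{-1/2}$ on every sample of size $N$.
\item[(ii)] If $L\ge2$ and $1<p<\infty$, every $L^p$-RKBS $E\supseteq\B^L$ has $\Rad_{X_m}(E)\ge c_EN^{-3/(2d)}$.
\item[(iii)] If $p>d-1$ and $\epsilon>0$, some $L^p$-RKBS $E$ contains every $\B^L$ and has $\Rad_{X_m}(E)\le C_\epsilon N^{-3/(2d)+\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take the space from Theorem~\ref{thm:upper} and Lemma~\ref{lem:equiv}, with its quotient norm. Then $\|\sum\eps_iK_{x_i}\|_{E^*}=\|\sum\eps_i\psi(x_i)\|_q$. The map $\psi$ is bounded and $L^q$ has type 2.

(ii) In this part the constants also depend on $E$. By Theorem~\ref{thm:class}, $p>d-1>2$, so $E^*$ has cotype 2. By the closed graph theorem, $\|f_w\|_E\le C$ for $w\in W$.

For $\tau\in\R^{X_m}$, write $\|\tau\|_*=\|\sum_z\tau(z)K_z\|_{E^*}$. With $\delta$ as in \eqref{eq:Tgrid}, put $\tau_w(z)=(T_\delta\one_{\pi^{-1}(z)})(w)$. Then $\sum_z\tau_w(z)f_w(z)\ge|Y|/2$, so $\|\tau_w\|_*\ge c$. Let $w$ be uniformly distributed on $W$. The $L^2$ bound for $T_\delta$ gives, for all $u\in\R^{X_m}$,
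\[
\E\Big(\sum_zu(z)\tau_w(z)\Big)^2\le C\delta^{n-2}\|u\circ\pi\|_{L^2}^2\le s^2|u|^2,\qquad s^2:=C\delta^{n-2}N^{-1}.
\]
So the matrix $\Sigma=\E\,\tau_w\tau_w^T$ satisfies $\Sigma\preceq s^2I$.

For independent copies $w_1,\dots,w_M$, cotype 2 gives $\E\|M^{-1/2}\sum_i\eps_i\tau_{w_i}\|_*\ge c$. These sums have bounded second moments, and by the central limit theorem they converge in law to $\mathcal N(0,\Sigma)$. Hence $\E\|\mathcal N(0,\Sigma)\|_*\ge c$. Adding an independent Gaussian vector with covariance $s^2I-\Sigma$ does not decrease the expected norm, so $s\,\E\|\mathcal N(0,I)\|_*\ge c$. Comparing Gaussian and Rademacher averages, we conclude that
\[
\Rad_{X_m}(E)\ge\frac{c}{Ns}\ge cN^{-1/2}N^{(d-3)/(2d)}=cN^{-3/(2d)}.
\]

(iii) We may assume that $\epsilon<1-n/p$. Let $E$ consist of all series of the form in \eqref{eq:hat} for which
\[
\big\|(2^{j\epsilon}c_{j,z})\big\|_{\ell^p}+\big\|(2^{-j(n/2-1+\epsilon)}c_{j,z})\big\|_{\ell^2}
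\]
is finite, with this expression as its norm. The first term controls the supremum norm, and the function determines its coefficients. So $E$ is an RKBS isomorphic to a closed subspace of $\ell^p\oplus\ell^2$. The Gaussian map used above embeds $\ell^2$ into $L^p$, so $E$ is an $L^p$-RKBS. By Lemma~\ref{lem:hat}, it contains every $\B^L$.

On $X_m$ only the levels $j\le m$ matter. Since $\sum_z\Lambda_{j,z}(x)^2\le1$, the Cauchy--Schwarz inequality gives
\[
\Rad_{X_m}(E)\le\frac1N\sum_{j\le m}2^{j(n/2-1+\epsilon)}\,\E\Big(\sum_z\Big|\sum_{x\in X_m}\eps_x\Lambda_{j,z}(x)\Big|^2\Big)^{1/2}\le CN^{-1/2}\,2^{m(n/2-1+\epsilon)} .
\]
This is at most $CN^{-3/(2d)+\epsilon}$.
\end{proof}

\section{Discussion}
The existence theorem for RKBS pairs in \cite{HSB} is unaffected by our results. Its suggested extension to $p$-norms, read in the sense of $L^p$-pairs, fails for the ReLU chains themselves, and Theorem~\ref{thm:class} says exactly how much of it is true.

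For one hidden layer, data and weights range over spaces of the same dimension, and the admissible exponents are symmetric under $p\leftrightarrow q$. A chain keeps the data domain and enlarges the weight domain. The interval $p>d-1$ comes from regularity in the data, and it survives at every depth. The interval near $p=1$ comes from regularity in the weights, and it is lost at the second layer.

This has a statistical cost. The space $\B^L$ has Rademacher complexity $O(N^{-1/2})$ for each fixed depth and dimension \cite{EW}. For shallow networks, this rate is compatible with a uniformly convex $p$-norm. For deep networks with $d\ge4$, every $p$-norm with $1<p<\infty$ either excludes part of the chain or has a rate whose exponent deteriorates with the dimension.

\section{Summary and outlook}
We determined the exponents $p$ for which a ReLU kernel chain reproduces an $L^p$-pair, at every depth and in every dimension $d\ge2$, including the critical exponents. For deep chains we also found the sharp powers of $N$ in the distortion and the Rademacher complexity on grids. Two questions remain.

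The first concerns \emph{nested norms}. Theorem~\ref{thm:deep} covers all quotients of subspaces of $L^p$ with $1<p<2$, but not all uniformly convex spaces. We do not know whether mixed norms such as $\ell^2(\ell^p)$, nested along the layers, can contain a deep chain and keep the rate $N^{-1/2}$.

The second concerns \emph{the critical dimension}. For $d=3$ and $1<p<2$, Lemma~\ref{lem:test} and Theorem~\ref{thm:grid} place the distortion between a positive power of $\log N$ and $C\log N$. Its exact order is open.

\end{document}
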